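\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{property}{Property}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\begin{document}

\title{A Short Proof that Stack-Queue Scheduling Rules\\ Tolerate Redundancy Elimination}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In \cite{FPS01}, Ferrucci, Pacini and Sessa showed that the specialisation independent scheduling rules for SLD resolution are exactly the stack-queue rules, and that these rules tolerate priority reduction of resolvents. Tolerance means that termination is preserved and that, for function free programs, so is the completeness of the $EVR_L$ loop check. We give a short, self-contained proof of these results under the same hypotheses. The characterisation is obtained from one test goal of four atoms. Tolerance is obtained from a step by step simulation with one invariant: every surplus atom has at some time stood behind an equal atom. The simulation involves no unification or renaming. An example shows that the loop check result fails for programs with function symbols.
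\end{abstract}

\section{Introduction}

A top-down interpreter for logic programs can avoid repeated work in several ways. Loop checks abandon a derivation when it returns to an earlier situation \cite{BAK91}. Tabulation stores answers and uses them again \cite{TS86}. Goal reduction \cite{FPS95}, a relative of Joyner's condensing \cite{J76}, removes from a resolvent those atoms which other atoms make superfluous. The resulting procedure is called Reduced SLD (RSLD) resolution.

Removing an atom may change the order in which the remaining ones are selected, so a terminating program may start to loop. Ferrucci, Pacini and Sessa \cite{FPS01} studied this effect in a model where the first atom of the goal is always rewritten, and a \emph{scheduling rule} decides where the new atoms go. They proved that a rule is \emph{specialisation independent} if and only if it is a \emph{stack-queue} rule, that is, it sends a fixed prefix of each clause body to the front of the goal and the rest to the back. Their main result is that, under such a rule, priority reduction preserves termination and, for function free programs, the completeness of the $EVR_L$ loop check.

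The proof in \cite{FPS01} is the only one we know of. It rests on a duplication theorem, which allows one block of atoms to be duplicated in the initial goal of a derivation. That theorem needs lowering, lifting and determinism lemmata for sub-derivations, and a decomposition of derivations into queued and pre-queued segments. Its induction has three cases, and each inductive step grounds the goal and lifts the result back. Two further inductions, on the duplicates and on the reductions, then rebuild the whole derivation once for each eliminated atom.

Here we replace that development by a single forward simulation. The new ingredient is an invariant which refers to the past of the simulating derivation: a surplus atom need not have an equal atom in front of it now, provided that it had one at some time. This property cannot be lost, and it is all that is needed to dispose of the atom when its turn comes. Thus all duplicates, whenever they arise, are treated together. Substitutions are dealt with separately, before and after the simulation.

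Several ideas are retained from \cite{FPS01}. A reduction is viewed as an instantiation followed by the removal of later duplicates. A duplicate is processed by repeating the steps made for its original. The loop check result is derived from a bound on the length of resolvents. Finally, a rule is probed with a most general atom and with goals containing repetitions. Rewriting with instances of clauses and lifting afterwards is a standard technique; see \cite{L87}, \cite{S90} and, for a recent formulation, \cite[Section 2.2]{G26}. Our proofs assume only K\"onig's lemma and the basic facts of unification \cite{R65}, \cite{L87}.

Section \ref{s.def} recalls the model. In Section \ref{s.sq} we prove the characterisation (Theorems 5.1 and 5.2 in the arXiv version of \cite{FPS01}). Section \ref{s.dup} contains the simulation, and in Section \ref{s.tol} we deduce the two tolerance results (Theorems 6.1 and 6.2 there).

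\section{Priority scheduling and goal reduction}\label{s.def}

A program is a finite set of definite clauses. Goals and clause bodies are lists of atoms, and one atom may have several \emph{occurrences} in a list. We write $F|G$ for concatenation, $\#G$ for length, and $F\subseteq_L G$ when $F$ is a subsequence of $G$.

In \cite{FPS01} the order of a goal is encoded by distinct rational priorities, and goals are compared through \emph{shiftings}, which are increasing bijections of the rationals. Any increasing bijection between finite sets of rationals extends piecewise linearly to a shifting. So only the order of the priorities matters, and we state the definitions of \cite{FPS01} directly for lists.

\subsection{Scheduling rules}

\begin{definition}[derivation step]
Let $a|K$ be a goal, $c=(h\leftarrow B)$ a clause, and $\xi$ a renaming such that $c\xi$ shares no variable with $a|K$. The clause is \emph{applicable} to $a|K$ if $a$ and $h\xi$ unify. A \emph{derivation step} then has the form
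\[
a|K\xrightarrow{\;c\xi,\theta\;}I\theta ,
\]
where $\theta$ is an idempotent and relevant mgu of $a$ and $h\xi$, and $I$ is an interleaving of $K$ and $B\xi$ which keeps the order of each. The \emph{pattern} of the step records which positions of $I$ come from $K$ and which from $B\xi$.
\end{definition}

\begin{definition}[scheduling rule]
A \emph{scheduling rule} $S$ assigns a pattern to each goal and each clause applicable to it, with variant goals receiving the same pattern. A step is \emph{via} $S$ if it has the assigned pattern, whatever $\xi$ and $\theta$ are.
\end{definition}

The sets of steps which arise in this way are those called complete and deterministic in \cite{FPS01}.

\subsection{Reduced derivations and the $EVR_L$ loop check}

In a priority reduction, an atom which eliminates others moves up to the earliest place held by itself or by any of them.

\begin{definition}[priority reduction]\label{d.red}
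Let $G$ be a goal, $\tau$ a substitution and $V$ a set of variables. Choose disjoint groups of occurrences in $G$, each with a member $a$ such that $b\tau=a$ for every other member $b$. Form $N$ by replacing each group with one occurrence of its atom $a$, in the place of the first member of the group. If $\tau$ fixes the variables of $N$ and those in $V$, we write $G\gg^{\tau}N$ \emph{up to} $V$.
\end{definition}

\begin{definition}[p-RSLD and p-SLD derivations]
A \emph{p-RSLD derivation} of $G_0$ in a program $P$ via $S$ is a finite or infinite sequence
\[
G_0\gg^{\tau_0}N_0\xrightarrow{c_0\xi_0,\theta_0}G_1\gg^{\tau_1}N_1\xrightarrow{c_1\xi_1,\theta_1}\cdots
\]
of reductions and steps via $S$. Each $c_j$ belongs to $P$, each $c_j\xi_j$ shares no variable with $G_0$ or with an earlier $c_i\xi_i$, and the reduction of $G_j$ is up to the variables of $G_0\theta_0\cdots\theta_{j-1}$. The list $c_0,c_1,\ldots$ is the \emph{template}, and the pairs $[N_j,\,G_0\theta_0\cdots\theta_{j-1}]$ are the \emph{resultants}. If $N_j=G_j$ for all $j$, we have a \emph{p-SLD derivation}.
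\end{definition}

\begin{definition}[loop check]
A derivation is \emph{pruned by} p-$EVR_L$ if, for some $i<j$, its $i$th and $j$th resultants are variants, with one renaming serving for both components.
\end{definition}

\section{Specialisation independence and stack-queue rules}\label{s.sq}

We now recall the two classes of rules and show that they coincide.

\begin{definition}[specialisation independence]
A \emph{specialisation} of $a|K$ is a goal $a\lambda|K'$, where $\lambda$ is a substitution, together with a chosen subsequence of $K'$ equal to $K\lambda$. A scheduling rule is \emph{specialisation independent} if, for every such specialisation and every clause applicable to both goals, the pattern for $a\lambda|K'$ becomes the pattern for $a|K$ when the unchosen occurrences of $K'$ are erased.
\end{definition}

\begin{definition}[stack-queue rule]
A scheduling rule is \emph{stack-queue} if the body of each clause $c$ has a splitting $M_s|M_q$ such that every step with $c$ via the rule has the form
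\[
a|K\xrightarrow{\;c\xi,\theta\;}(M_s\xi\,|\,K\,|\,M_q\xi)\theta .
\]
\end{definition}

\begin{theorem}[characterisation]\label{t.char}
A scheduling rule is specialisation independent if and only if it is stack-queue.
\end{theorem}

\begin{proof}
Fix a clause $c$. If $c$ is applicable to $a|K$, let the \emph{rank} of an occurrence in $K$ be the number of body atoms which the rule places before it. Ranks are non-decreasing along $K$, and they determine the pattern. Specialisation independence says that specialisation preserves ranks. The stack-queue property says that all ranks, in all goals, have one value $\#M_s$. So the second property implies the first.

Conversely, assume specialisation independence. Let an occurrence of $r$ have rank $m$ in one goal, and an occurrence of $r'$ have rank $m'$ in the same or another goal. Put $b=p(x_1,\ldots,x_n)$, where $p$ is the predicate of the head of $c$ and the $x_i$ are distinct variables not in $r$ or $r'$. Then $c$ is applicable to every goal beginning with $b$. The two given goals are specialisations of $b|r$ and $b|r'$ respectively, so $r$ has rank $m$ in $b|r$ and $r'$ has rank $m'$ in $b|r'$. Now the goal
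\[
b\,|\,r\,|\,r'\,|\,r
\]
is a specialisation of $b|r'$ and, in two ways, of $b|r$. Its ranks are therefore $m,m',m$. As they are non-decreasing, $m=m'$.
\end{proof}

\section{Duplication tolerance}\label{s.dup}

Fix a program $P$ and a stack-queue rule $SQ$, with its splittings of the clause bodies. In this section atoms behave as letters: they may contain variables, but they are only ever compared for equality.

\begin{definition}[matching steps and deletions]
For a clause $c=(h\leftarrow M_s|M_q)$ of $P$, a substitution $\sigma$ and any goal $K$, we call
\[
h\sigma\,|\,K\;\Rightarrow\;M_s\sigma\,|\,K\,|\,M_q\sigma
\]
a \emph{matching step} with $c$. A \emph{matching derivation} is a finite sequence of consecutive matching steps. A \emph{deletion} removes from a goal an occurrence which has an equal atom somewhere to its left. The \emph{template} of a sequence of matching steps and deletions is the list of clauses used.
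\end{definition}

In a matching step the occurrences of $K$ keep their identity, while those of $M_s\sigma$ and $M_q\sigma$ are new. Hence, in a matching derivation, occurrences never overtake one another, and an occurrence disappears only by being rewritten at the front.

\begin{definition}[covered occurrence]
An occurrence is \emph{covered} in a matching derivation $D$ if, in some goal of $D$, it has an equal atom to its left.
\end{definition}

A covered occurrence stays covered when $D$ is extended. The next lemma shows that it can be cleared from the front, at the price of adding covered occurrences at the back.

\begin{lemma}[replay]\label{l.replay}
Let a matching derivation $D$ end in $x|K$, where the occurrence $x$ is covered. Then $D$ can be extended by steps $x|K\Rightarrow\cdots\Rightarrow K|W'$, which rewrite no occurrence of $K$, so that every occurrence of $W'$ is covered.
\end{lemma}

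\begin{proof}
Some occurrence $y$ of the same atom once stood to the left of $x$. Since $x$ is now first, $y$ has been rewritten, in a goal $y|L$ with $x$ in $L$. Consider the first later goal of $D$ which begins with an occurrence of $L$; there is one, because the last goal does. Until then nothing in $L$ is rewritten, and atoms are added only at the two ends. So this part of $D$ has the form
\[
y|L\;\Rightarrow\cdots\Rightarrow\;L|W ,
\]
with $L$ carried along as an untouched block. Replacing this block by $K$, the same clause instances give
\[
x|K\;\Rightarrow\cdots\Rightarrow\;K|W' ,
\]
where $W'$ is a new copy of $W$. The occurrences of $W$ stood behind $x$, and $x$ is not rewritten in $D$, so they are all still in $K$. Thus each occurrence of $W'$ has an equal atom to its left in $K|W'$.
\end{proof}

\begin{lemma}[simulation]\label{l.sim}
Suppose that a finite sequence of matching steps and deletions, with template $X$, leads from $F$ to $N$. Then there is a matching derivation from $F$ to a goal $R$, with a template $Z$, such that $X\subseteq_L Z$ and $N\subseteq_L R$.
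\end{lemma}

\begin{proof}
We follow the given sequence move by move. We build a matching derivation from $F$ and mark some occurrences of its last goal, maintaining this invariant:
\begin{quote}
the unmarked occurrences spell the current goal of the given sequence, and every marked occurrence is covered.
\end{quote}
Initially the derivation consists of $F$ alone and nothing is marked.

For a deletion, mark the corresponding occurrence. It has an equal atom to its left, so it is covered.

For a matching step, note that an unmarked occurrence exists. As long as the first occurrence is marked, apply Lemma \ref{l.replay} and mark the occurrences of $W'$. This keeps the invariant and lowers by one the number of occurrences ahead of the first unmarked one. When that occurrence reaches the front, rewrite it with the clause instance of the given step, and leave the new occurrences unmarked. The invariant holds again.

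Every given matching step is performed, in order, so $X\subseteq_L Z$. The invariant at the end gives $N\subseteq_L R$.
\end{proof}

\begin{example}
Take the facts $b\leftarrow$ and $e\leftarrow$, and the clause $a\leftarrow b|d$ with $b$ stacked and $d$ queued. Delete the second $a$ from $a|a|e$ and continue with $a|e\Rightarrow b|e|d\Rightarrow e|d\Rightarrow d$. With marks shown by underlining, the simulation is
\[
a|\underline{a}|e\;\Rightarrow\;b|\underline{a}|e|d\;\Rightarrow\;\underline{a}|e|d\;\Rightarrow\;\underline{b}|e|d|\underline{d}\;\Rightarrow\;e|d|\underline{d}\;\Rightarrow\;d|\underline{d}.
\]
The third and fourth steps replay the first two.
\end{example}

\section{Redundancy elimination tolerance}\label{s.tol}

Two lemmata connect matching steps with resolution, still for the fixed $P$ and $SQ$. The first takes us from reduced derivations down to matching derivations.

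\begin{lemma}[lowering]\label{l.low}
Let a p-RSLD derivation of $G$ in $P$ via $SQ$ have template $X$ and end in $N$. Then there is a matching derivation from an instance of $G$ to a goal $R$, with a template $Z$, such that $X\subseteq_L Z$ and $N\subseteq_L R$.
\end{lemma}

\begin{proof}
By Lemma \ref{l.sim}, it suffices to reach $N$ from an instance of $G$ by matching steps and deletions with template $X$. Applying a substitution to all the goals of such a sequence gives another such sequence, with the same template. We may therefore proceed along the derivation, starting from $G$ alone.

For a reduction $G_j\gg^{\tau_j}N_j$, apply $\tau_j$ to the sequence built so far, which then ends in $G_j\tau_j$. Since $\tau_j$ fixes the variables of $N_j$, each group in Definition \ref{d.red} has become a set of copies of its atom $a$, and the atoms outside the groups are unchanged. Deleting all but the first member of each group gives $N_j$.

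For a step from $N_j$ to $G_{j+1}$, apply $\theta_j$ to the sequence built so far. Then append $N_j\theta_j\Rightarrow G_{j+1}$, which is a matching step with the instance $c_j\xi_j\theta_j$.
\end{proof}

The second is the usual lifting argument, for a single step.

\begin{lemma}[lifting]\label{l.lift}
Let $F\Rightarrow F'$ be a matching step with $c$, and let $F$ be an instance of $H$. Then $c$ is applicable to $H$, and $F'$ is an instance of the result of every step from $H$ with $c$ via $SQ$.
\end{lemma}

\begin{proof}
Let $H=a|K$ and $c=(h\leftarrow M_s|M_q)$, and let $c\sigma$ be the instance used. If $\xi$ is any renaming such that $c\xi$ shares no variable with $H$, there is one substitution $\gamma$ with $H\gamma=F$ and $c\xi\gamma=c\sigma$. It unifies $a$ and $h\xi$. For any mgu $\theta$ of these atoms we have $\gamma=\theta\delta$ for some $\delta$, so $F'=(M_s\xi|K|M_q\xi)\theta\delta$.
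\end{proof}

For a goal $G$, fix a p-SLD tree $T$ as follows. The root carries $G$. Each node has one child for each clause of $P$ applicable to its goal, obtained by a step via $SQ$ with fresh variables. The tree is finitely branching, and its paths from the root are p-SLD derivations of $G$ in $P$ via $SQ$.

\subsection{Preservation of termination}

\begin{theorem}[termination]\label{t.term}
Let $P$ be a program, $G$ a goal and $SQ$ a stack-queue (equivalently, specialisation independent) scheduling rule. If all p-SLD derivations of $G$ in $P$ via $SQ$ are finite, then so are all p-RSLD derivations of $G$ in $P$ via $SQ$.
\end{theorem}

\begin{proof}
By K\"onig's lemma, $T$ is finite. By Lemma \ref{l.low}, a p-RSLD derivation with $n$ steps yields a matching derivation with at least $n$ steps from an instance of $G$. By Lemma \ref{l.lift}, the latter lifts step by step to a path of $T$. So $n$ is at most the depth of $T$.
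\end{proof}

\subsection{Preservation of $EVR_L$ completeness}

\begin{theorem}[loop check completeness]\label{t.loop}
Let $P$ be a function free program, $G$ a goal and $SQ$ a stack-queue (equivalently, specialisation independent) scheduling rule. If p-$EVR_L$ prunes every infinite p-SLD derivation of $G$ in $P$ via $SQ$, then it prunes every infinite p-RSLD derivation of $G$ in $P$ via $SQ$.
\end{theorem}

\begin{proof}
Call a node of $T$ \emph{open} if the path from the root to that node is not pruned. The open nodes form a subtree with no infinite path, so by K\"onig's lemma there are finitely many. Let $l$ be the greatest length of their goals, and let $\mathcal F$ be the set of all instances of these goals.

The set $\mathcal F$ contains the instances of $G$ and is closed under matching steps. Indeed, by Lemma \ref{l.lift}, a matching step from a member of $\mathcal F$ leads to an instance of the goal at a child of an open node. Either this child is open, or its goal is a variant of the goal at one of its proper ancestors, all of which are open.

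By Lemma \ref{l.low}, every goal $N_j$ of a p-RSLD derivation of $G$ is thus a subsequence of a member of $\mathcal F$. So each resultant has at most $l+\#G$ atoms, built from variables and the finitely many symbols of $P$ and $G$. The terms in these atoms have bounded depth: they are variables or constants if $G$ is function free, and Property \ref{p.depth} in the Appendix covers any other $G$. Hence there are finitely many resultants up to renaming, and every infinite p-RSLD derivation is pruned.
\end{proof}

The following example shows that the restriction on $P$ cannot be dropped.

\begin{example}
Take the stack rule, in which every $M_q$ is empty, the goal $g$, and the program
\[
g\leftarrow p(z,w)\,|\,p(u,u),\qquad\qquad p(f(x),y)\leftarrow p(x,y).
\]
Up to renaming, the only infinite p-SLD derivation is
\[
g\longrightarrow p(z,w)|p(u,u)\longrightarrow p(x_1,w)|p(u,u)\longrightarrow\cdots ,
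\]
and it is pruned after two steps. However, $p(z,w)|p(u,u)$ reduces to $p(u,u)$ by $\{z/u,w/u\}$. The p-RSLD derivation then continues with
\[
p(u,u)\longrightarrow p(x_1,f(x_1))\longrightarrow p(x_2,f(f(x_2)))\longrightarrow\cdots ,
\]
and it is never pruned.
\end{example}

\section{Conclusions}

We have reproved the characterisation and the two tolerance theorems of \cite{FPS01} for stack-queue rules. The proof of tolerance depends on two features of these rules. The work started by the first atom of a goal leaves the rest of the goal as an untouched block, so it can be repeated for a later copy of that atom. Moreover, the atoms queued by this work are still waiting when the copy reaches the front, so the repetition leaves behind nothing but further copies. Once these facts are expressed through covered occurrences, ordinary lifting and K\"onig's lemma complete the argument.

\appendix
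\section{Appendix}

This Appendix is needed only when the goal in Theorem \ref{t.loop} contains function symbols although the program does not. A term is \emph{compound} if it is neither a variable nor a constant.

\begin{property}\label{p.depth}
Let $P$ be function free, and let $G$ have $d$ distinct compound subterms. Then every resultant of a p-RSLD derivation of $G$ in $P$ has at most $d$ distinct compound subterms. In particular, function symbols are nested in it to depth at most $d$.
\end{property}

\begin{proof}
Let $E$ be a finite set of atoms, $t$ a term occurring in $E$, and $x$ a variable not in $t$. Every compound subterm of $E\{x/t\}$ equals $s\{x/t\}$ for a compound subterm $s$ of $E$. This also holds inside the inserted copies of $t$, because the binding does not change the subterms of $t$. So such a binding does not increase the number of distinct compound subterms.

Robinson's algorithm \cite{R65} computes an mgu of two unifiable atoms of $E$ by a succession of such bindings, and any other mgu gives a variant of the same result. Hence $E\theta$ has no more distinct compound subterms than $E$, for any mgu $\theta$ of two atoms of $E$.

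Now let $E$ consist of the atoms of the $j$th resultant and those of $c_j\xi_j$. The latter contain no compound term, and every atom of the next resultant lies in $E\theta_j$. Since the first resultant consists of atoms of $G$, the claim follows by induction.
\end{proof}

\end{document}
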